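\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pcen}{P_{\textnormal{cen}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Exit}{Exit}
\DeclareMathOperator{\Trim}{Trim}
\DeclareMathOperator{\diag}{diag}

\title{Dimension-Free Partitioning of Markov Chains\\ into Censored Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

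\begin{abstract}
The identity tester of \citet{FW22} divides the $d$ states of a reversible Markov chain into components that are left with probability at most $\beta$ per step, and a remainder that is left quickly. The chain censored to a component has spectral gap $\Omega(\beta^2/\log^4 d)$. We ask whether this gap has to depend on $d$ at all. For the chain restricted to a component, as in expander decompositions, a logarithmic loss is known to be unavoidable. We show that for the censored chain there is no loss: every irreducible Markov chain has such a partition with gaps $\Omega(\beta^2)$. This order is optimal, and the partition can be found in time polynomial in the input size and $1/\beta$. We deduce that for every reversible chain and every time scale $t$, all but one percent of the stationary mass lies in disjoint sets whose mean exit time is at least $t$ and whose censored chains have relaxation time $O(t)$. All implied constants are universal.
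\end{abstract}

\section{INTRODUCTION}

A Markov chain that mixes slowly may still reach equilibrium quickly inside suitable regions of its state space. For a region to be useful it should hold the chain for a long time, and the visits that the chain pays to it should soon look stationary. The first requirement favours large regions and the second favours small ones. Partitions that meet both are used in graph algorithms, in the theory of metastability and in inference from a single trajectory.

The second requirement has two readings. The \emph{restricted chain} on a set $S$ rejects every move out of $S$. The \emph{censored chain} $\Pcen(S)$ lets the original chain run freely and records only its visits to $S$. An observer of a trajectory sees the censored chain, but general partitioning theorems control the restricted one, and their guarantees necessarily deteriorate as the number of states grows. In this work we determine what can be guaranteed for the censored chain.

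\section{RELATED WORK AND MOTIVATION}

In order to remove the hitting time from the identity testing bound of \citet{DDG18}, \citet{CB19} partitioned the states of a symmetric chain into well connected components and a remainder $T$. \citet[Theorem 5.7]{FW22} extended the construction to reversible chains on $d$ states. Each of their components is left with probability at most $\beta$ per step, its internal cuts have bottleneck ratio $\Omega(\beta/\log^2 d)$, and every subset of $T$ is left with probability $\Omega(\beta/\log d)$. The internal cuts serve a single purpose, which is to give $\Pcen(S)$ a spectral gap of $\Omega(\beta^2/\log^4d)$ \citep[Corollary 5.4]{FW22}. That deduction uses the entry-wise bound $\Pcen(S)(i,j)\ge P(i,j)$, so it ignores all excursions outside $S$. Our question is how much these excursions are worth.

Partitions with well connected restricted chains are known as expander decompositions \citep{GR99,KVV04}. In an unweighted graph, recursive spectral partitioning removes a $\beta$ fraction of the edges and leaves gaps of order $\beta^2/\log^2d$ \citep{KVV04,Tre05}. The hypercube shows that a factor $\log d$ must be lost in the bottleneck ratio, and the algorithms of \citet{BJS26} and \citet{Ana26} nearly reach this barrier. \citet{OGT14} gave guarantees that depend on an integer $k$ and on the $k$th eigenvalue instead of on $d$.

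The closest result to ours is due to \citet{AALO18}. They sought a property related to expansion that can be attained with no logarithmic loss, and showed that bounded effective resistance between \emph{pairs of vertices} of a part is one. This property does not bound the spectral gap, as a large three-dimensional grid shows. The gap is governed by resistances between \emph{pairs of sets} of all sizes \citep{Sch19}.

Censored chains are also called traces or Schur complements. They underlie the approach to metastability of \citet{BL10} and the decomposition bounds of \citet{PS17}, and their relaxation times are compared with those of restricted chains by \citet{LLM18}. In that literature the partition is typically supplied by the model, and fast equilibration within its parts is a hypothesis to be verified.

\section{MAIN CONTRIBUTION}

We show that censoring removes the dependence on the number of states altogether. To our knowledge, no bound independent of $d$ was previously known for general chains in any of the three theorems below.

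Let $P$ be an irreducible chain on $[d]=\{1,\dots,d\}$ with stationary distribution $\pi$. The \emph{leakage} of a nonempty $S\subseteq[d]$ is
$$\phi(S)=\frac{1}{\pi(S)}\sum_{i\in S,\,j\notin S}\pi(i)P(i,j).$$
We write $\gamma$ for the spectral gap, which for a nonreversible chain means the gap of its additive reversibilization. A \emph{partition with remainder} $(\cS,T)$ consists of a family $\cS$ of disjoint nonempty subsets of $[d]$, called components, and the possibly empty set $T$ of the remaining states.

\begin{theorem}\label{thm:main}
Let $P$ be irreducible and let $\beta,\delta\in(0,1]$. There is a partition with remainder $(\cS,T)$ such that $\pi(T)\le\delta$ and
\begin{enumerate}[(1)]
\item $\phi(S)\le\beta$ for every $S\in\cS$,
\item $\gamma(\Pcen(S))\ge 2^{-17}\delta^2\beta^2$ for every $S\in\cS$,
\item $\phi(R)\ge\beta/2$ for every nonempty $R\subseteq T$.
\end{enumerate}
For rational input it can be computed deterministically in time polynomial in the input size and $1/(\beta\delta)$.
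\end{theorem}

If the leakage only has to be small on average, no remainder is needed.

\begin{theorem}\label{thm:full}
Let $P$ be irreducible and let $\beta\in(0,1]$. There is a partition $\cS$ of $[d]$ such that
$$\sum_{S\in\cS}\pi(S)\phi(S)\le\beta\qquad\text{and}\qquad\gamma(\Pcen(S))\ge2^{-17}\beta^2,\quad\forall S\in\cS.$$
For rational input it can be computed deterministically in time polynomial in the input size and $1/\beta$.
\end{theorem}

The square in these bounds reflects the fact that leakage looks only one step ahead. Let $\Exit(S)$ be the expected number of steps until the chain leaves $S$, when it starts from $\pi$ conditioned on $S$. In terms of this quantity the trade-off is linear.

\begin{theorem}\label{thm:time}
Let $P$ be irreducible and reversible, let $t\ge1$ and let $\delta\in(0,1]$. There is a partition with remainder $(\cS,T)$ such that $\pi(T)\le\delta$ and
\begin{enumerate}[(1)]
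\item $\Exit(S)\ge t$ for every $S\in\cS$,
\item $\gamma(\Pcen(S))\ge 2^{-26}\delta^2/t$ for every $S\in\cS$,
\item $\Exit(R)\le2^9t$ for every nonempty $R\subseteq T$.
\end{enumerate}
For rational input it can be computed deterministically in time polynomial in the input size and $1/\delta$.
\end{theorem}

\begin{remark}
A few comments are in order.
\begin{enumerate}
\item With $\delta=1$, Theorem \ref{thm:main} supplies the three facts about the partition on which the analysis of \citet{FW22} rests. The gap improves from $\beta^2/\log^4d$ to $\beta^2$ and the leakage in $T$ from $\beta/\log d$ to $\beta$. These two losses are the origin of the factor $\log^6 d$ in the trajectory length of their Section 6.
\item The orders $\beta^2$ and $1/t$ are optimal. Theorems \ref{thm:main} and \ref{thm:full} fail for restricted chains, and Theorem \ref{thm:time} fails without reversibility (Proposition \ref{prop:limits}). We have not optimized the numerical constants.
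\item Regard a reversible $P$ as an electrical network with conductances $\pi(i)P(i,j)$, and let $A,B$ be disjoint nonempty subsets of one part in Theorem \ref{thm:full}. Applying Lemma \ref{lem:censor} to the voltage between $A$ and $B$ gives
$$\mathrm{Reff}(A,B)\le\frac{2^{17}}{\beta^2}\left(\frac1{\pi(A)}+\frac1{\pi(B)}\right),$$
while $\mathrm{Reff}(A,B)\ge\max\{1/\pi(A),1/\pi(B)\}$ in every network. This is a counterpart for sets of the theorem of \citet{AALO18}. Their resistances are measured inside the part, which for sets is ruled out by Proposition \ref{prop:limits}(ii).
\end{enumerate}
\end{remark}

\section{PRELIMINARIES}

Functions on states are column vectors, $\one_A$ is the indicator of $A$ and $\langle f,g\rangle_\pi=\sum_i\pi(i)f(i)g(i)$. We write $\pi_S$ for $\pi$ conditioned on $S$, $P_S$ for the principal submatrix of $P$ on $S$, and $Q=\diag(\pi)P$ for the edge measure. For a matrix $W$ we put $W(A,B)=\sum_{i\in A,j\in B}W(i,j)$.

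\paragraph{Networks.}
A \emph{network} consists of a finite nonempty set $V$, positive masses $(\pi(i))_{i\in V}$ and a symmetric nonnegative matrix $W$ on $V$ with $\sum_jW(i,j)\le\pi(i)$ for all $i$. For nonempty $A\subseteq V$ define
$$b(A)=\pi(A)-W(A,A),\qquad\phi_W(A)=\frac{b(A)}{\pi(A)},\qquad\phi_\star(W)=\min_{\emptyset\ne A\subseteq V}\phi_W(A).$$
For $f\colon V\to\R$ and nonempty $S\subseteq V$, the energy and the unnormalized variance are
$$\En_W(f)=\frac12\sum_{i,j\in V}W(i,j)(f(i)-f(j))^2,\qquad \Var_S(f)=\min_{c\in\R}\sum_{i\in S}\pi(i)(f(i)-c)^2.$$
The central quantity of this work is
$$\gamma_W(S)=\inf\left\{\frac{\En_W(f)}{\Var_S(f)}\;\middle|\; f\colon V\to\R,\ \Var_S(f)>0\right\}.$$
The energy is taken over the whole network and the variance over $S$ only. For a singleton, $\gamma_W(S)=\infty$.

The \emph{network of} an irreducible chain $P$ is given by $V=[d]$ and $\tilde Q=(Q+Q^T)/2$. It satisfies $\phi_{\tilde Q}=\phi$, and its energy is $\En(f):=\En_{\tilde Q}(f)=\langle f,(I-P)f\rangle_\pi$. The spectral gap of $P$ is $\gamma(P)=\gamma_{\tilde Q}([d])$. For reversible $P$ this is one minus the second largest eigenvalue.

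\paragraph{Censored chains.}
The entry $\Pcen(S)(i,j)$ is the probability that the chain started at $i\in S$ is at $j$ when it next visits $S$. The censored chain is irreducible with stationary distribution $\pi_S$, and it is reversible if $P$ is (see \citealp[Section 4]{FW22}). The next lemma is a standard form of the Dirichlet principle. We recall its proof in Appendix \ref{app:censor}.

\begin{lemma}\label{lem:censor}
Let $P$ be irreducible and let $\emptyset\neq S\subseteq[d]$. Then $\gamma(\Pcen(S))\ge\gamma_{\tilde Q}(S)$, with equality if $P$ is reversible.
\end{lemma}

\paragraph{Exit times.}
Let $P$ be reversible and let $\lambda(S)$ be the smallest eigenvalue of $I-P_S$. By its variational characterization, $\lambda(R)\ge\lambda(S)$ when $R\subseteq S$. We have $\Exit([d])=\infty$. For $S\ne[d]$ the matrix $(I-P_S)^{-1}=\sum_{k\ge0}P_S^k$ is nonnegative and
\begin{equation}\label{eq:exit}
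\Exit(S)=\frac{\langle\one_S,(I-P_S)^{-1}\one_S\rangle_\pi}{\pi(S)}\le\frac1{\lambda(S)}.
\end{equation}

\paragraph{Algorithmic primitives.}
We use two classical polynomial time procedures for rational data. The first maximizes $W(A,A)/\pi(A)$, and hence minimizes $\phi_W(A)$, over the nonempty subsets $A$ of a given set. This is the weighted densest subgraph problem, which is solved by maximum flows \citep{GGT89}. The second is symmetric Gaussian elimination. It either certifies that a quadratic form is positive semidefinite or returns a rational vector on which the form is negative (e.g.\ \citealp{GLS88}).

\section{EXTRACTING A COMPONENT}\label{sec:extract}

Throughout this section we fix a network $(V,\pi,W)$. All three theorems will follow from the next statement, according to which a set of almost minimal leakage can always be chosen to have a large gap.

\begin{proposition}\label{prop:core}
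For every $\eta\in(0,1]$ there is a nonempty $S\subseteq V$ with
$$\phi_W(S)\le\phi_\star(W)+\eta\qquad\text{and}\qquad\gamma_W(S)\ge2^{-15}\eta^2.$$
For rational input, $S$ can be computed in time polynomial in the input size and $1/\eta$.
\end{proposition}

The usual approach is to cut the current set whenever its gap is small and to move to the lighter side. Every move increases the leakage by a fixed amount, and the logarithmic loss is the number of moves. We attach to each obstruction a \emph{scale}, and show that cutting along it is cheap when the resulting set is much heavier than that scale. Because energy is measured in the whole network, an obstruction for a set is also an obstruction, of the same scale, for every superset. Obstructions can therefore be used in increasing order of scale, whatever the order in which they are discovered. In that order the costs are dominated by a geometric series.

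\subsection{Tight sets}

\begin{definition}
A nonempty $S\subseteq V$ is \emph{tight} if $\phi_W(A)\ge\phi_W(S)$ for every nonempty $A\subseteq S$. For nonempty $U\subseteq V$, we denote by $\Trim(U)$ a minimizer of $\phi_W$ among the nonempty subsets of $U$.
\end{definition}

The set $\Trim(U)$ is tight and leaks no more than $U$. Improving a set in this way goes back at least to \citet{LR04}, and a related trimming step is used by \citet{SW19}. For us its role is to prevent the leakage of a set from concentrating on one side of a cut.

\begin{lemma}\label{lem:tight}
If $S$ is tight and $\emptyset\ne U\subsetneq S$, then
$$\phi_W(U)\le\phi_W(S)+\frac{2W(U,S\setminus U)}{\pi(U)}.$$
\end{lemma}

\begin{proof}
By symmetry of $W$ we have $b(U)+b(S\setminus U)=b(S)+2W(U,S\setminus U)$. Tightness gives $b(S\setminus U)\ge\phi_W(S)\pi(S\setminus U)$. Hence $b(U)\le\phi_W(S)\pi(U)+2W(U,S\setminus U)$.
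\end{proof}

\subsection{Witnesses and their scales}

Fix a parameter $\theta>0$.

\begin{definition}\label{def:witness}
Let $a>0$. A \emph{witness of scale $a$ for $S$} is a function $g\colon V\to[0,1]$ such that
$$\pi(S\cap\{g=0\})\ge a,\qquad\pi(S\cap\{g=1\})\ge a,\qquad\En_W(g)\le\theta a.$$
\end{definition}

A witness for $S$ is plainly a witness of the same scale for every superset of $S$. The next lemma produces a witness from a small gap. Its proof is the dyadic truncation argument of \citet{Maz85}. See \citet{Sch19} for a version on graphs with $S=V$.

\begin{lemma}\label{lem:witness}
If $\gamma_W(S)<\theta/32$, then there are a function $g$ and a number $a'\ge\min_{i\in S}\pi(i)$ such that $g$ is a witness of scale $a$ for $S$ for every $a\in[a'/2,a']$. The hypothesis can be checked, and $g$ and $a'$ can be found, in polynomial time.
\end{lemma}

\begin{proof}
The hypothesis says that the quadratic form $\En_W-\frac\theta{32}\Var_S$ is negative at some $f$. Gaussian elimination decides this and finds $f$. After subtracting a median we may assume that $S\cap\{f>0\}$ and $S\cap\{f<0\}$ both have mass at most $\pi(S)/2$. The positive and negative parts of $f$ satisfy
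$$\En_W(f_+)+\En_W(f_-)\le\En_W(f)<\frac\theta{32}\sum_{i\in S}\pi(i)\left(f_+(i)^2+f_-(i)^2\right).$$
So one of them, which we call $u$, satisfies $\En_W(u)<\frac\theta{32}\sum_{i\in S}\pi(i)u(i)^2$. For an integer $k$ put
$$g_k=\min\{1,(2^{-k}u-1)_+\},\qquad m_k=\pi(S\cap\{u\ge2^{k+1}\}).$$
The number $2^k|g_k(i)-g_k(j)|$ is the length of the part of $[2^k,2^{k+1}]$ that lies between $u(i)$ and $u(j)$. Therefore $\sum_k4^k\En_W(g_k)\le\En_W(u)$.

For $i\in S$ with $u(i)>0$ define $k(i)$ by $2^{k(i)+1}\le u(i)<2^{k(i)+2}$, and let $J$ be the set of these at most $|S|$ integers. Since $4^{k(i)}\ge u(i)^2/16$,
$$\sum_{k\in J}4^k\En_W(g_k)<\frac\theta{32}\sum_{i\in S}\pi(i)u(i)^2\le\frac\theta2\sum_{k\in J}4^km_k.$$
Hence $\En_W(g_k)<\theta m_k/2$ for some $k\in J$. The set $S\cap\{g_k=1\}$ is nonempty and has mass $m_k$. The set $S\cap\{g_k=0\}$ has mass at least $\pi(S)/2\ge m_k$. We take $g=g_k$ and $a'=m_k$.
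\end{proof}

A witness yields a cut whose relative cost decays as the mass of the lighter side grows. The idea of using a cost of order $\pi(U)^{3/4}$ and summing it geometrically is due to \citet{AALO18}, who applied it to the voltage between two vertices, with one scale fixed in advance.

\begin{lemma}\label{lem:sweep}
Given a witness $g$ of scale $a$ for $S$, one can find in polynomial time a set $U\subseteq S$ with
$$a\le\pi(U)\le\frac{\pi(S)}2\qquad\text{and}\qquad\frac{W(U,S\setminus U)}{\pi(U)}\le\sqrt{6\theta}\left(\frac a{\pi(U)}\right)^{1/4}.$$
\end{lemma}

\begin{proof}
For $r\in(0,1)$ let $U_r$ be the lighter of $S\cap\{g>r\}$ and $S\cap\{g\le r\}$, so that $a\le\pi(U_r)\le\pi(S)/2$. For $i\in S$ put
$$p_i=\pi(S\cap\{g\ge g(i)\}),\qquad q_i=\pi(S\cap\{g\le g(i)\}).$$
Represent the states of $S$, in decreasing order of $g$, by consecutive subintervals of $[0,\pi(S)]$ of lengths $\pi(i)$. If $x$ lies in the interval of $i$, then $p_i\ge\max\{a,x\}$. Thus
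$$\sum_{i\in S}\pi(i)p_i^{-3/2}\le\int_0^\infty\max\{a,x\}^{-3/2}\,dx=3a^{-1/2},$$
and the same bound holds for the $q_i$. If $g(j)\le r<g(i)$, then $\pi(U_r)\ge\min\{p_i,q_j\}$. By the Cauchy--Schwarz inequality and the bound on the row sums of $W$,
\begin{align*}
\int_0^1\frac{W(U_r,S\setminus U_r)}{\pi(U_r)^{3/4}}\,dr
&\le\sum_{\substack{i,j\in S\\ g(i)>g(j)}}W(i,j)\,(g(i)-g(j))\left(p_i^{-3/2}+q_j^{-3/2}\right)^{1/2}\\
&\le\En_W(g)^{1/2}\left(\sum_{i\in S}\pi(i)\left(p_i^{-3/2}+q_i^{-3/2}\right)\right)^{1/2}\\
&\le(\theta a)^{1/2}\left(6a^{-1/2}\right)^{1/2}=\sqrt{6\theta}\,a^{1/4}.
\end{align*}
So one of the fewer than $|S|$ distinct cuts $(U_r,S\setminus U_r)$ has the required property.
\end{proof}

\subsection{The backtracking algorithm}

To prove only that $S$ exists, one could always cut along a witness of the smallest available scale. Lemma \ref{lem:witness} gives no control over the scale that it returns, so the algorithm undoes earlier cuts whenever a smaller scale turns up. The resulting lexicographic improvement is similar in spirit to the construction of lean tree decompositions by \citet{Tho90}. Here it behaves like a binary counter with logarithmically many digits.

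\begin{proof}[Proof of Proposition \ref{prop:core}]
Let $n=|V|$ and $\theta=(\eta/32)^2$, so that $\theta/32=2^{-15}\eta^2$.

\emph{Initialization.} Let $R=\Trim(V)$ and let $R'$ consist of the states of $R$ with mass at least $\eta\pi(R)/(64n)$. Then $\pi(R\setminus R')\le\eta\pi(R)/64$, so $R'$ is nonempty. Since $W(R',R')\ge W(R,R)-2\pi(R\setminus R')$,
$$1-\phi_W(R')\ge\frac{W(R',R')}{\pi(R)}\ge1-\phi_\star(W)-\frac\eta{32}.$$
Put $S_0=\Trim(R')$ and $M=\pi(S_0)$. The set $S_0$ is tight and
\begin{equation}\label{eq:init}
\phi_W(S_0)\le\phi_\star(W)+\frac\eta{32},\qquad\min_{i\in S_0}\pi(i)\ge\frac{\eta M}{64n}.
\end{equation}

\emph{The algorithm.} We maintain a list $(a_1,S_1),\dots,(a_k,S_k)$, initially with $k=0$, and repeat the following round.
\begin{enumerate}
\item If $\gamma_W(S_k)\ge\theta/32$, return $S_k$.
\item Otherwise, use Lemma \ref{lem:witness} to find a witness $g$ for $S_k$ whose scale $a\in[a'/2,a']$ has the form $M2^{-\ell}$ with $\ell$ an integer.
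\item Let $j$ be the number of indices $i\in\{1,\dots,k\}$ with $a_i\le a$. Keep only the first $j$ entries of the list.
\item Apply Lemma \ref{lem:sweep} to $g$ and $S_j$ to obtain a set $U$, and append $(a,\Trim(U))$.
\end{enumerate}
We claim that after every round $a_1\le\dots\le a_k$, all the $S_i$ are tight, and for $1\le i\le k$ there are sets $S_i\subseteq U_i\subseteq S_{i-1}$ with
\begin{equation}\label{eq:inv}
a_i\le\pi(U_i)\le\frac{\pi(S_{i-1})}2,\qquad
\phi_W(S_i)\le\phi_W(S_{i-1})+2\sqrt{6\theta}\left(\frac{a_i}{\pi(U_i)}\right)^{1/4}.
\end{equation}
Suppose this holds at the start of a round. Then $S_j\supseteq S_k$, so $g$ is a witness of scale $a$ for $S_j$ and Step 4 is legitimate. The first $j$ entries do not change, and the choice of $j$ keeps the scales ordered. The new entry satisfies \eqref{eq:inv} by Lemmas \ref{lem:tight} and \ref{lem:sweep}. The claim follows by induction.

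\emph{Leakage.} By \eqref{eq:inv} and the ordering of the scales,
$$a_i\le a_k\le\pi(U_k)\le2^{-(k-i)}\pi(U_i),\qquad 1\le i\le k.$$
Summing the second inequality of \eqref{eq:inv} over $i$ and using \eqref{eq:init}, we obtain
$$\phi_W(S_k)\le\phi_W(S_0)+\frac{2\sqrt{6\theta}}{1-2^{-1/4}}\le\phi_W(S_0)+31\sqrt\theta\le\phi_\star(W)+\eta.$$
A returned set therefore has both of the required properties.

\emph{Number of rounds.} Write $a_i=M2^{-\ell_i}$. Since $a_k\le\pi(U_k)\le2^{-k}M$, we have $\ell_1\ge\dots\ge\ell_k\ge k$. The integers $e_i=\ell_i-i$ thus satisfy $e_1>\dots>e_k\ge0$. Associate with the list the integer
$$N=\sum_{i=1}^k2^{e_i}.$$
A round with $j=k$ adds a term to this sum. A round with $j<k$ has $a<a_{j+1}$, so it replaces the terms of index greater than $j$ by one term that is at least $2^{e_{j+1}+1}$, which exceeds their sum. In both cases $N$ increases. On the other hand, every scale is at least $\frac12\min_{i\in S_0}\pi(i)$, so \eqref{eq:init} gives
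$$N<2^{e_1+1}=\frac M{a_1}\le\frac{128n}\eta.$$
Hence fewer than $128n/\eta$ rounds are completed before the algorithm returns. Only subsets of $V$ and the integers $\ell_i$ pass from one round to the next, so every round takes polynomial time.
\end{proof}

\subsection{From one component to a partition}

\begin{corollary}\label{cor:peel}
Assume that $\sum_jW(i,j)=\pi(i)$ for all $i\in V$ and let $\eta\in(0,1]$. There is a partition $\mathcal A$ of $V$ with
$$\sum_{A\in\mathcal A}b(A)\le2\eta\,\pi(V)\qquad\text{and}\qquad\gamma_W(A)\ge2^{-15}\eta^2,\quad\forall A\in\mathcal A.$$
For rational input it can be computed in time polynomial in the input size and $1/\eta$.
\end{corollary}

\begin{proof}
Let $V'$ be the set of states not yet assigned to a part. Obtain $W'$ by restricting $W$ to $V'$ and raising the diagonal until each row $i$ sums to $\pi(i)$. Then $\phi_{W'}(V')=0$, so Proposition \ref{prop:core} gives a nonempty $A\subseteq V'$ with
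$$W(A,V'\setminus A)=\pi(A)\phi_{W'}(A)\le\eta\pi(A),\qquad\gamma_{W'}(A)\ge2^{-15}\eta^2.$$
Diagonal entries carry no energy, so $\En_{W'}(f|_{V'})\le\En_W(f)$ for all $f$, and $\gamma_W(A)\ge\gamma_{W'}(A)$. We make $A$ a part and continue with $V'\setminus A$. At the end, $\sum_Ab(A)=\sum_AW(A,V\setminus A)$ is twice the sum of the quantities $W(A,V'\setminus A)$.
\end{proof}

\section{PROOFS OF THEOREMS \ref{thm:main}, \ref{thm:full} AND \ref{thm:time}}

\subsection{Prescribed leakage}

\begin{proof}[Proof of Theorem \ref{thm:full}]
Apply Corollary \ref{cor:peel} to the network of $P$ with $\eta=\beta/2$, and then Lemma \ref{lem:censor}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:full} with $\delta\beta$ in place of $\beta$. Let $\cS$ consist of the parts with leakage at most $\beta$ and let $T$ be the union of the others. Then (1) and (2) hold, and $\pi(T)\le\delta$ by Markov's inequality.

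As long as $T\ne\emptyset$, let $W$ be the restriction of $\tilde Q$ to $T$. It is a network, and for nonempty $S\subseteq T$ we have $\phi_W(S)=\phi(S)$ and $\gamma_W(S)\le\gamma_{\tilde Q}(S)$. If $\phi_\star(W)\ge\beta/2$, then (3) holds and we stop. Otherwise Proposition \ref{prop:core} with $\eta=\beta/2$, together with Lemma \ref{lem:censor}, gives a nonempty $S\subseteq T$ with $\phi(S)\le\beta$ and $\gamma(\Pcen(S))\ge2^{-17}\beta^2$. We move $S$ from $T$ to $\cS$ and repeat. This happens at most $d$ times.
\end{proof}

\subsection{Prescribed exit time}

Now let $P$ be reversible. We apply Section \ref{sec:extract} to the chain observed after a geometric number of steps, which is the personalized PageRank kernel familiar from local partitioning \citep{ACL06}. For $s>0$ and nonempty $V\subseteq[d]$ put
$$K_V=\bigl(I+s(I-P_V)\bigr)^{-1}=\frac1{1+s}\sum_{k\ge0}\left(\frac s{1+s}\right)^kP_V^k,\qquad W_V(i,j)=\pi(i)K_V(i,j).$$
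The matrix $K_V$ is substochastic and self-adjoint with respect to $\pi$, so $W_V$ is a network on $V$. For $V=[d]$ it is stochastic. The next two lemmas translate statements about $W_V$ into statements about $P$. The first is Cheeger's inequality for killed chains, and its proof is recalled in Appendix \ref{app:cheeger}.

\begin{lemma}\label{lem:cheeger}
We have $\phi_\star(W_V)^2\le2s\lambda(V)$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
Write $W=W_V$ and let $0<\kappa\le1/2$. Suppose that $A\subseteq V$ satisfies $\phi_W(A)\le1/4$ and $\gamma_W(A)\ge\kappa$. Then $S=\{i\in V\mid (K_V\one_A)(i)>1/2\}$ is nonempty and
$$\pi(A\setminus S)\le2b(A),\qquad\Exit(S)\ge\frac s4,\qquad\gamma(\Pcen(S))\ge\frac\kappa{8s},$$
where $b$ refers to the network $W$.
\end{lemma}

\begin{proof}
Let $h=K_V\one_A$, extended by zero to $[d]$. Then $0\le h\le1$ and $b(A)=\sum_{i\in A}\pi(i)(1-h(i))$. Hence $\pi(A\setminus S)\le2b(A)\le\pi(A)/2$, and in particular $S\ne\emptyset$.

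For the exit time we may assume that $S\ne[d]$. Put $u=(h-1/2)_+$. This function vanishes outside $S$, equals $h-1/2$ on $S$ and is at least $h-1/2$ everywhere. For $i\in S$ it follows that
$$((I-P_S)u)(i)\le((I-P)h)(i)=\frac{\one_A(i)-h(i)}s\le\frac1{2s},$$
where the equality is the definition of $K_V$. As $(I-P_S)^{-1}$ is nonnegative, we get $(I-P_S)^{-1}\one_S\ge2su$ on $S$. Moreover,
$$\sum_{i\in S}\pi(i)u(i)\ge\sum_{i\in A}\pi(i)\left(h(i)-\frac12\right)\ge\frac{\pi(A)}4,\qquad
\pi(S)\le2\sum_{i\in V}\pi(i)h(i)=2W(V,A)\le2\pi(A).$$
Substituting in \eqref{eq:exit} gives $\Exit(S)\ge s/4$.

For the gap, let $f\colon[d]\to\R$. The series defining $K_V$ shows that $K_V(i,j)\le K_{[d]}(i,j)$ for $i,j\in V$. Since $1-(1+sx)^{-1}\le sx$ for $x\ge0$, the spectral theorem yields
$$\En_W(f|_V)\le\langle f,(I-K_{[d]})f\rangle_\pi\le s\,\En(f).$$
Let $c$ attain the minimum in $\Var_A(f)$. Every $i\in S$ satisfies $\pi(i)\le2\sum_{j\in A}W(i,j)$, and so
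\begin{align*}
\Var_S(f)&\le2\sum_{i\in S,\,j\in A}W(i,j)(f(i)-c)^2\\
&\le4\sum_{i\in S,\,j\in A}W(i,j)\left((f(i)-f(j))^2+(f(j)-c)^2\right)\\
&\le8\En_W(f|_V)+4\Var_A(f)\le\left(8+\frac4\kappa\right)\En_W(f|_V)\le\frac{8s}\kappa\En(f).
\end{align*}
Lemma \ref{lem:censor} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Let $s=4t$ and $\kappa=2^{-21}\delta^2$. With these values, every set produced by Lemma \ref{lem:smooth} satisfies (1) and (2).

Corollary \ref{cor:peel}, applied to $W=W_{[d]}$ with $\eta=\delta/8$, gives a partition $\mathcal A$ with $\sum_Ab(A)\le\delta/4$ and $\gamma_W(A)\ge\kappa$ for all $A\in\mathcal A$. For each $A\in\mathcal A$ with $\phi_W(A)\le1/4$, put the corresponding set of Lemma \ref{lem:smooth} in $\cS$. These sets are disjoint, because the nonnegative functions $K_{[d]}\one_A$ sum to one. Let $T$ consist of the remaining states. If $\phi_W(A)\le1/4$, then $\pi(A\cap T)\le2b(A)$, and otherwise $\pi(A)\le4b(A)$. Therefore $\pi(T)\le\delta$.

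As long as $T\ne\emptyset$ and $\phi_\star(W_T)\le1/8$, apply Proposition \ref{prop:core} to $W_T$ with $\eta=1/8$. It returns $A\subseteq T$ with $\phi_{W_T}(A)\le1/4$ and $\gamma_{W_T}(A)\ge2^{-21}\ge\kappa$. Lemma \ref{lem:smooth} with $V=T$ turns $A$ into a nonempty $S\subseteq T$, which we move from $T$ to $\cS$. This stops after at most $d$ steps. If the final $T$ is nonempty, Lemma \ref{lem:cheeger} gives $\lambda(T)\ge1/(128s)=2^{-9}/t$. Property (3) then follows from \eqref{eq:exit} and the monotonicity of $\lambda$.

Each $K_V$ is obtained by one matrix inversion and we only use values $\eta\ge\delta/8$, which gives the stated running time.
\end{proof}

\section{SOME LIMITS ON THE PARTITIONS}

In this section we examine which features of the theorems are necessary. The following proposition is proved in Appendix \ref{app:limits}.

\begin{proposition}\label{prop:limits}
Let $S$ be a nonempty set of states.
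\begin{enumerate}[(i)]
\item Let $\beta\in(0,1/2]$ and let $P$ be the simple random walk on a cycle of length $d\ge2\lceil1/\beta\rceil$. If $\phi(S)\le\beta$ or $\Exit(S)\ge\beta^{-2}$, then $\gamma(\Pcen(S))\le12\beta^2$.
\item Let $P$ be the simple random walk on $\{0,1\}^n$, so that $d=2^n$. If $\phi(S)\le1/2$, then some nonempty $R\subsetneq S$ satisfies
$$Q(R,S\setminus R)\le\frac8{\log_2d}\cdot\frac{\pi(R)\pi(S\setminus R)}{\pi(S)}.$$
In particular, the restricted chain on $S$ has gap at most $8/\log_2d$.
\item For every $k\ge4$ there is an irreducible reversible chain with a state of mass $3/(k+3)$ such that, if $S$ contains this state and $\phi(S)\le1/2$, then $\gamma(\Pcen(S))\le6/k$.
\item Let $d\ge t\ge2$ and let $P$ be the deterministic rotation of a cycle of length $d$. If $\Exit(S)\ge t$, then $\gamma(\Pcen(S))\le20/t^2$.
\end{enumerate}
\end{proposition}

\begin{remark}
By (i), the dependence on $\beta$ and on $t$ cannot be improved even for a single component.

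Part (ii) is the known hypercube obstruction to expander decomposition (cf.\ \citealp{AALO18}). It shows that the bound on internal cuts in \citet[Theorem 5.7]{FW22} must depend on $d$. For fixed $\beta\le 1/2$ and $\delta$, and a large hypercube, the constant gap in Theorem \ref{thm:main} is thus due to the excursions.

By (iii), the remainder cannot be omitted from Theorem \ref{thm:main}, and the gap that can be guaranteed there is $O(\delta)$ when $\beta\le1/2$.

Part (iv) explains why Theorem \ref{thm:time}, unlike the other two, assumes reversibility.
\end{remark}

\section{CONCLUSION}

We have shown that the logarithmic loss in partitioning a Markov chain disappears when components are judged by their censored chains. The best gap that can always be attained is of order $\beta^2$ at leakage $\beta$ and, for reversible chains, of order $1/t$ at exit time $t$. Two questions remain open. Our bounds give the censored chains a Cheeger constant of $\Omega(\beta^2)$, and we do not know whether $\Omega(\beta)$ is always possible. We also do not know whether the partitions can be computed in nearly linear time.

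\begin{thebibliography}{99}

\bibitem[Alev et~al.(2018)]{AALO18}
V.~L. Alev, N.~Anari, L.~C. Lau, and S.~Oveis Gharan.
Graph clustering using effective resistance.
In \emph{Innovations in Theoretical Computer Science}, 2018. arXiv:1711.06530.

\bibitem[Anand(2026)]{Ana26}
A.~Anand.
Greedy region growing: Improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more.
arXiv:2610.17237, 2026.

\bibitem[Andersen et~al.(2006)]{ACL06}
R.~Andersen, F.~Chung, and K.~Lang.
Local graph partitioning using PageRank vectors.
In \emph{Symposium on Foundations of Computer Science}, 2006.

\bibitem[Bansal et~al.(2026)]{BJS26}
N.~Bansal, A.~Jambulapati, and T.~Saranurak.
Expander decomposition with almost optimal overhead.
arXiv:2602.15015, 2026.

\bibitem[Beltr\'an and Landim(2010)]{BL10}
J.~Beltr\'an and C.~Landim.
Tunneling and metastability of continuous time Markov chains.
\emph{Journal of Statistical Physics}, 140:1065--1114, 2010.

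\bibitem[Cherapanamjeri and Bartlett(2019)]{CB19}
Y.~Cherapanamjeri and P.~L. Bartlett.
Testing symmetric Markov chains without hitting.
In \emph{Conference on Learning Theory}, pages 758--785, 2019.

\bibitem[Chung et~al.(1988)]{CFGS88}
F.~R.~K. Chung, Z.~F\"uredi, R.~L. Graham, and P.~Seymour.
On induced subgraphs of the cube.
\emph{Journal of Combinatorial Theory, Series A}, 49:180--187, 1988.

\bibitem[Daskalakis et~al.(2018)]{DDG18}
C.~Daskalakis, N.~Dikkala, and N.~Gravin.
Testing symmetric Markov chains from a single trajectory.
In \emph{Conference on Learning Theory}, pages 385--409, 2018.

\bibitem[Fried and Wolfer(2022)]{FW22}
S.~Fried and G.~Wolfer.
Identity testing of reversible Markov chains.
In \emph{International Conference on Artificial Intelligence and Statistics}, pages 798--817, 2022. arXiv:2105.06347.

\bibitem[Gallo et~al.(1989)]{GGT89}
G.~Gallo, M.~D. Grigoriadis, and R.~E. Tarjan.
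A fast parametric maximum flow algorithm and applications.
\emph{SIAM Journal on Computing}, 18:30--55, 1989.

\bibitem[Goldreich and Ron(1999)]{GR99}
O.~Goldreich and D.~Ron.
A sublinear bipartiteness tester for bounded degree graphs.
\emph{Combinatorica}, 19:335--373, 1999.

\bibitem[Gr\"otschel et~al.(1988)]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Kannan et~al.(2004)]{KVV04}
R.~Kannan, S.~Vempala, and A.~Vetta.
On clusterings: Good, bad and spectral.
\emph{Journal of the ACM}, 51:497--515, 2004.

\bibitem[Landim et~al.(2018)]{LLM18}
C.~Landim, M.~Loulakis, and M.~Mourragui.
Metastable Markov chains: from the convergence of the trace to the convergence of the finite-dimensional distributions.
\emph{Electronic Journal of Probability}, 23, 2018. arXiv:1703.09481.

\bibitem[Lang and Rao(2004)]{LR04}
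K.~Lang and S.~Rao.
A flow-based method for improving the expansion or conductance of graph cuts.
In \emph{Integer Programming and Combinatorial Optimization}, 2004.

\bibitem[Maz'ya(1985)]{Maz85}
V.~G. Maz'ya.
\emph{Sobolev Spaces}. Springer, 1985.

\bibitem[Oveis Gharan and Trevisan(2014)]{OGT14}
S.~Oveis Gharan and L.~Trevisan.
Partitioning into expanders.
In \emph{Symposium on Discrete Algorithms}, 2014. arXiv:1309.3223.

\bibitem[Pillai and Smith(2017)]{PS17}
N.~S. Pillai and A.~Smith.
Elementary bounds on mixing times for decomposable Markov chains.
\emph{Stochastic Processes and their Applications}, 127, 2017. arXiv:1507.04028.

\bibitem[Saranurak and Wang(2019)]{SW19}
T.~Saranurak and D.~Wang.
Expander decomposition and pruning: Faster, stronger, and simpler.
In \emph{Symposium on Discrete Algorithms}, 2019.

\bibitem[Schild(2019)]{Sch19}
A.~Schild.
A Schur complement Cheeger inequality.
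In \emph{Innovations in Theoretical Computer Science}, 2019. arXiv:1811.10834.

\bibitem[Thomas(1990)]{Tho90}
R.~Thomas.
A Menger-like property of tree-width: The finite case.
\emph{Journal of Combinatorial Theory, Series B}, 48:67--76, 1990.

\bibitem[Trevisan(2005)]{Tre05}
L.~Trevisan.
Approximation algorithms for unique games.
In \emph{Symposium on Foundations of Computer Science}, 2005.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{PROOF OF LEMMA \ref{lem:censor}}\label{app:censor}

Given $g\colon S\to\R$, let $f(i)$ be the expected value of $g$ at the first time, possibly zero, at which the chain started from $i$ is in $S$. On $S$ we have $f=g$ and $Pf=\Pcen(S)g$, and outside $S$ we have $Pf=f$. Therefore
$$\sum_{i\in S}\pi(i)g(i)\bigl((I-\Pcen(S))g\bigr)(i)=\langle f,(I-P)f\rangle_\pi=\En(f).$$
It follows that $\gamma(\Pcen(S))$ is the infimum of $\En(f)/\Var_S(f)$ over the functions $f$ that arise in this way from a nonconstant $g$. This proves the inequality.

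If $P$ is reversible and $v$ vanishes on $S$, then
$$\En(f+v)=\En(f)+2\langle v,(I-P)f\rangle_\pi+\En(v)=\En(f)+\En(v).$$
So $f$ has the least energy among all extensions of $g$, and the two infima agree.\qed

\section{PROOF OF LEMMA \ref{lem:cheeger}}\label{app:cheeger}

Write $W=W_V$ and let $u\ge0$ be a Perron eigenvector of $P_V$ with $\langle u,u\rangle_\pi=1$. Then
$$\langle u,(I-K_V)u\rangle_\pi=1-\frac1{1+s\lambda(V)}\le s\lambda(V).$$
Adjoin a point $\partial$ with $u(\partial)=0$ and $W(i,\partial)=W(\partial,i)=\pi(i)-\sum_{j\in V}W(i,j)$. Then $b(A)$ is the total weight between $A$ and its complement in $V\cup\{\partial\}$. In what follows, sums run over unordered pairs of distinct points of $V\cup\{\partial\}$. We have
$$\sum W(i,j)(u(i)-u(j))^2=\langle u,(I-K_V)u\rangle_\pi,\qquad\sum W(i,j)(u(i)+u(j))^2\le2.$$
The sets $A_r=\{u^2>r\}$ satisfy $\int_0^\infty\pi(A_r)\,dr=1$. With $b(\emptyset)=0$, the Cauchy--Schwarz inequality gives
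$$\phi_\star(W)\le\int_0^\infty b(A_r)\,dr=\sum W(i,j)\,|u(i)^2-u(j)^2|\le\sqrt{2s\lambda(V)}.$$
\qed

\section{PROOF OF PROPOSITION \ref{prop:limits}}\label{app:limits}

\begin{enumerate}[(i)]
\item Let $\ell=\lceil1/\beta\rceil\ge2$. We first show that $S$ contains an arc of $\ell$ states. This is clear if $S$ is the whole cycle. Otherwise $\phi(S)$ and $\Exit(S)$ are weighted averages of the same quantities over the maximal arcs of $S$. An arc of $m$ states has leakage $1/m$ and mean exit time
$$\frac1m\sum_{i=1}^mi(m+1-i)=\frac{(m+1)(m+2)}6\le m^2.$$
Under either hypothesis, some maximal arc therefore has $m\ge1/\beta$.

Label the cycle so that $A=\{0,\dots,\ell-1\}\subseteq S$, and let $f(i)$ be the minimum of $\ell-1$ and the distance from $i$ to $0$. Then $\En(f)=(\ell-1)/d$ and $\Var_S(f)\ge\Var_A(f)=\ell(\ell^2-1)/(12d)$. By Lemma \ref{lem:censor},
$$\gamma(\Pcen(S))\le\frac{12}{\ell(\ell+1)}\le12\beta^2.$$

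\item The subgraph induced on $S$ has average degree at least $n/2$. A subgraph of the hypercube with average degree $D$ has at least $2^D$ vertices \citep{CFGS88}, so $\log_2|S|\ge n/2$. Let $R_k=\{x\in S\mid x_k=1\}$ and $p_k=|R_k|/|S|$. The binary entropy satisfies $H(p)\le2\sqrt{p(1-p)}$, and subadditivity of entropy gives
$$\frac n2\le\sum_{k=1}^nH(p_k)\le2\left(n\sum_{k=1}^np_k(1-p_k)\right)^{1/2}.$$
Hence
$$\sum_{k=1}^n\frac{\pi(R_k)\pi(S\setminus R_k)}{\pi(S)}\ge\frac{n\,\pi(S)}{16}.$$
Every edge inside $S$ is cut by exactly one $R_k$, so $\sum_kQ(R_k,S\setminus R_k)\le\pi(S)/2$. Comparing the two sums shows that some $R_k$ with $0<p_k<1$ is as required. Its indicator is a test function for the gap of the restricted chain.

\item On $\{0,1,\dots,k\}$ let $P(0,i)=1/k$, $P(i,0)=3/k$ and $P(i,i)=1-3/k$ for $1\le i\le k$. This chain is reversible, with $\pi(0)=3/(k+3)$ and $\pi(i)=1/(k+3)$. We have $\phi(\{0\})=1$ and $\phi(\{0,i\})=3(k-1)/(4k)>1/2$. So if $0\in S$ and $\phi(S)\le1/2$, then $S$ contains two distinct states $i,j\ne0$. The function $f=\one_{\{i\}}$ has
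$$\En(f)=\frac3{k(k+3)},\qquad\Var_S(f)\ge\Var_{\{i,j\}}(f)=\frac1{2(k+3)},$$
and Lemma \ref{lem:censor} gives the claim.

\item The rotation leaves a proper subset $S$ within $|S|$ steps, so $|S|\ge t$ in all cases. The censored chain is the rotation of a cycle of length $|S|$. Its additive reversibilization is the simple random walk on that cycle, whose gap is at most $20/|S|^2$.\qed
\end{enumerate}

\end{document}
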